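\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{The Price of Leaking Alerts in the\\ Intrusion Prevention Stopping Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study what a defender loses when the attacker can read its alerts. Our setting is the intrusion prevention stopping game of Hammar and Stadler, in which the attacker sees each alert at once and may abort its intrusion. We let the alerts reach the attacker after $k$ time-steps, or never. For high stakes, we determine the value of the game for every $k$, up to a lower-order error. It is governed by the Kullback--Leibler divergence $I$ between the alert distributions when $k=0$, and by their R\'enyi divergences when the alerts are secret. One randomized strategy, \textsc{Q-Cusum}, attains this value for all $k$ simultaneously. We also determine the largest factor by which a leak can increase the loss, over all rewards, discount factors, and prevention probabilities. Let $M$ be the largest likelihood ratio of an alert. Up to a constant that depends only on the number of defender stops, the factor is $\max\{M,(\log M)/I\}$ for $k=0$ and $(\log M)/I$ for every finite $k\geq 1$.
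\end{abstract}

\section{Introduction}
Automated defenses act on alerts, and these alerts often pass through the infrastructure that is under attack. Security games therefore tend to assume that the attacker can read them. An example is the optimal stopping game of Hammar and Stadler \cite{hs22,hs23}, where the attacker chooses when to start and when to abort an intrusion, and the defender chooses when to take each of $L$ defensive actions. The assumption is conservative, it makes dynamic programming applicable \cite{horak}, and later work retains it \cite{col}. To our knowledge, its cost in this game has not been determined.

In this paper, we ask how much the defender would save by keeping the alerts secret, and for how long they must stay secret. Classical change detection suggests that little can be saved. The optimal detection delay is the same, to first order, whether the change time may depend on the observations \cite{lorden,ritov} or not \cite{pollak}. We show that the stopping game behaves differently. The cause is the attacker's second stop: an attacker that reads the alerts can leave just before it would be caught.

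Our contributions are the following. First, we give an asymptotic formula for the value of the game as a function of the delay with which the alerts leak (Theorem~\ref{thm:value}.A). It covers the original game, whose value was computed numerically in \cite{hs22}. Second, we construct a defender strategy that is asymptotically optimal for every delay, so the defender does not have to guess what the attacker sees (Theorem~\ref{thm:value}.B). Third, for every sensor and fixed $L$, we determine the worst-case price of a leak up to a constant factor (Theorem~\ref{thm:price}). For the reward parameters used in \cite{hs22}, this price is unbounded as the sensor varies (Theorem~\ref{thm:step}).

\section{The Intrusion Prevention Use Case with Leaking Alerts}
A defender monitors an infrastructure through an Intrusion Prevention System (IPS). Legitimate clients also trigger alerts, so the defender is never sure that an intrusion is under way. A defensive action is costly when there is no intrusion and is rewarded when it hits one. The attacker profits from each time-step of intrusion and can withdraw without penalty.

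We distinguish attackers by their access to the IPS. An \textit{insider} reads the alert stream in real time. A \textit{delayed} attacker reads an older copy, such as an archived log. An \textit{outsider} reads nothing. All of them know the defender's strategy and see its past actions.

\section{Formalizing the Use Case}\label{sec:model}
We define games $\Gamma_k$ for $k\in\{0,1,\dots,\infty\}$, where $\Gamma_0$ is the game of \cite{hs22}. Logarithms are natural.

\textbf{States and actions.} The state is $s_t=0$ before the intrusion and $s_t=1$ during it, with $s_1=0$. At each time-step, an observation $o_t$ is drawn, and then both players simultaneously choose to stop or to continue. The attacker's first stop changes the state to $1$, and its second stop ends the game. The defender has $L\geq1$ stops, the last of which ends the game. If it has $l$ stops left in state $1$, the game also ends after the step with the prevention probability $\phi_l\in[0,1]$.

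\textbf{Losses.} In the notation of \cite{hs22}, we normalize $R_{int}=-1$ and write $c=-R_{cost}>0$ and $R=R_{st}>0$. In one step, the defender loses
\begin{itemize}
\item $c/l$ if it stops in state $0$;
\item $1$ if both players continue in state $1$;
\item $-R/l$ if it stops in state $1$ and the attacker continues;
\item $0$ otherwise.
\end{itemize}
The loss at time $t$ is discounted by $\gamma^{t-1}$, where $\gamma\in(0,1)$. We put $\delta=1-\gamma$ and denote the expected total loss by $J$.

\textbf{Sensor.} The observation $o_t$ is drawn from $f_{s_t}$, where $f_0\neq f_1$ are positive distributions on a finite set $\mathcal O$. We write $\PP_s$ and $\E_s$ when all observations are i.i.d.\ with law $f_s$. Let
\begin{align*}
X(o)&=\log\frac{f_1(o)}{f_0(o)}, & I&=\E_1X,\\
m&=\max_oX(o), & M&=e^m.
\end{align*}
The R\'enyi divergence of order $\alpha>1$ is $D_\alpha=(\alpha-1)^{-1}\log\E_1e^{(\alpha-1)X}$. It increases from $I>0$ to $m$. Page's CUSUM statistic \cite{page} is $W_0=0$, $W_t=(W_{t-1}+X(o_t))^+$.

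\textbf{Information.} The defender knows $o_1,\dots,o_t$ and its own past actions. The attacker in $\Gamma_k$ knows the states, all past actions, and $o_1,\dots,o_{t-k}$.

\textbf{Values.} We allow all behavior strategies $\pi_1$ of the defender and $\pi_2$ of the attacker, as in \cite{horak}, and define
\[
v_k=\inf_{\pi_1}\sup_{\pi_2}J(\pi_1,\pi_2)\quad\text{in }\Gamma_k.
\]
The minimax theorem, applied to finite truncations, shows that $v_k$ is the value of $\Gamma_k$. We have $v_0\geq v_1\geq\dots\geq v_\infty$, and $v_\infty>0$ (Appendix~\ref{app:prelim}). We call $v_k/v_\infty$ the \textit{price of the leak}.

\section{Game-Theoretic Analysis and Our Defender Strategy}
\subsection{The Value as a Function of the Delay}
The stakes enter through
\[
\lambda=\log(c/\delta),\qquad \beta=\log(1+R),\qquad h=\lambda-\beta.
\]
For $t\geq0$, let
\begin{equation}\label{eq:x}
x(t,\beta)=\inf_{\alpha>1}\Big\{tD_\alpha+\frac{\beta}{\alpha-1}\Big\}.
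\end{equation}
Roughly, $t$ steps of intrusion produce this much log-likelihood ratio with probability $e^{-\beta}$. For $h\geq0$, define
\begin{align}
T_\infty&=\sup_{\alpha>1}\frac{h-\beta/(\alpha-1)}{D_\alpha},\label{eq:Tinf}\\
T_k&=\begin{cases}k+\big(h-x(k,\beta)\big)/I&\text{if }k\leq T_\infty,\\ T_\infty&\text{if }k>T_\infty.\end{cases}\label{eq:Tk}
\end{align}
In particular, $T_0=h/I$. Finally, an intrusion that is planned to last $t$ steps and meets no stop action causes the expected damage
\[
g(t)=\frac{1-q^t}{1-q},\qquad q=\gamma(1-\phi_L).
\]

\begin{theorem}\label{thm:value}
Assume $\lambda\geq2$, $c\geq\lambda^2$, $\delta\leq1/\lambda$, and $\beta\leq\lambda$. Let
\[
\varepsilon=\sqrt{\frac{\lambda}{\beta+\log\lambda}}\;\log\lambda .
\]
There is a constant $C$, depending only on $f_0$, $f_1$, and $L$, such that the following holds for all $k\in\{0,1,\dots,\infty\}$.
\begin{enumerate}[(A)]
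\item $|v_k-g(T_k)|\leq C\varepsilon$.
\item The strategy \textsc{Q-Cusum} (Algorithm~\ref{alg}), which does not depend on $k$, loses at most $v_k+C\varepsilon$ against every attacker in $\Gamma_k$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendices~\ref{app:prelim} and~\ref{app:value}.\end{proof}

The error is always $O(\sqrt{\lambda\log\lambda})$. If $\beta/\lambda$ is fixed in $(0,1)$, the error is $O(\log\lambda)$ while each $T_k$ has order $\lambda$.

\subsection{The Worst-Case Price of a Leak}
The next results need no assumption on the stakes. Let $H_L=\sum_{l=1}^L1/l$ and $\kappa=LH_L$.

\begin{theorem}\label{thm:price}
Fix $f_0$, $f_1$, and $L$. Let $\Lambda_k$ be the supremum of $v_k/v_\infty$ over all $c$, $R$, $\gamma$, and $\phi_1,\dots,\phi_L$.
\begin{enumerate}[(A)]
\item $\max\{M,m/I\}\leq\Lambda_0\leq112\,\kappa\max\{M,m/I\}$.
\item $m/I\leq\Lambda_k\leq112\,\kappa\,m/I$ for $1\leq k<\infty$.
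\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:price}.\end{proof}

The term $M$, which a single step of delay removes, is explained by the following theorem.

\begin{theorem}\label{thm:step}
Let $\omega=\sum_o\min\{f_0(o),f_1(o)\}$ and $\omega'=\gamma\omega/(1+\gamma)$.
\begin{enumerate}[(A)]
\item If $\mathcal E\subseteq\mathcal O$ and $f_1(\mathcal E)\geq L/(L+R)$, then
\[
v_1\leq\frac{\gamma c}{\delta(1+R)}\cdot\frac{f_0(\mathcal E)}{f_1(\mathcal E)}.
\]
\item $v_0\geq c\,\omega'/\big(c+L\omega'+\delta(L+R)\big)$.
\item If $R\to\infty$ with all else fixed, then $Rv_0\to\gamma c/\delta$, and $Rv_k\to\gamma c/(\delta M)$ for $1\leq k\leq\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:step}.\end{proof}

\subsection{Our Defender Strategy: \textsc{Q-Cusum}}
A stop probability of order $e^{-\beta}$ per step makes an intrusion unprofitable. If the defender stops with this probability whenever $W_t\geq h$, false alarms cost $O(1)$ in total, and an insider can profit for about $h/I$ steps.

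Against a delayed attacker, the defender can start earlier. Suppose that $W_{t-i}$ is below the threshold, but would reach it if the next $i$ observations were unusually incriminating. The defender then lets these observations take the place of its coin. An attacker that cannot see them runs the same risk as with the coin, but false alarms are much rarer than they would be with the coin. \textsc{Q-Cusum} does this for all $i$ in parallel.

Let $Z_i$ be the sum of $X$ over $i$ observations, and set
\begin{align*}
\bar h&=h+2\log\lambda,& N&=\lfloor\lambda/I\rfloor,\\
G&=(1+\bar h+m)/I,& \eta&=G/(G+R/L).
\end{align*}
For $0\leq i\leq N$, let $z_i$ be the largest number with $\PP_1[Z_i\geq z_i]\geq\eta$. Let $\chi_i(z)=1$ for $z>z_i$ and $\chi_i(z)=0$ for $z<z_i$, and choose $\chi_i(z_i)\in[0,1]$ so that $\E_1\chi_i(Z_i)=\eta$. Thus $z_0=0$ and $\chi_0(0)=\eta$.

\begin{algorithm}
\caption{\textsc{Q-Cusum} (quantile CUSUM)}\label{alg}
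\begin{algorithmic}[1]
\For{$t=1,2,\dots$}
\State observe $o_t$, update $W_t$, and set $p_t\gets0$
\For{$i=0,\dots,\min\{N,t\}$}
\If{$W_{t-i}+z_i\geq\bar h$}
\State $p_t\gets\max\big\{p_t,\ \chi_i\big(\sum_{n=t-i+1}^{t}X(o_n)\big)\big\}$
\EndIf
\EndFor
\State with probability $p_t$, stop now and at all later steps
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Discussion of the Results}\label{sec:discussion}
\textbf{When secrecy matters.} If $\beta=o(\lambda)$, then $T_k\sim\lambda/I$ for all $k$, as in classical change detection. If $\beta/\lambda$ is fixed in $(0,1)$, then $T_0/T_\infty$ is a constant larger than $1$. By Eq.~\ref{eq:Tk}, a delay of $T_\infty$ steps is as good as permanent secrecy, up to the error term.

\textbf{A closed form.} Let $o^*$ maximize $X$, and suppose that
\begin{equation}\label{eq:cond}
\beta\geq(h/m)\log(1/f_1(o^*)).
\end{equation}
The point mass at $o^*$ in Eq.~\ref{eq:dual} below gives $x(t,\beta)=tm$ for $t\leq h/m$. Hence
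\begin{equation}\label{eq:linear}
T_k=\max\big\{h/m,\ h/I-k(m/I-1)\big\}.
\end{equation}
For example, consider a binary alert that fires with probability $0.01$ in normal operation and $0.1$ during an intrusion. If $\lambda/2\leq\beta<\lambda$, then $T_0/T_\infty=m/I\approx15.9$.

\textbf{The parameters of \cite{hs22}.} Since $g\leq1/(1-q)$, Theorem~\ref{thm:value} is informative only when $\phi_L$ is small, for instance $O(1/\lambda)$. It gives no numerical prediction for the values $c=2$, $R=20$, $L=7$, $\gamma=0.99$ used in \cite{hs22}. For these values, Theorem~\ref{thm:step} gives
\[
v_0\geq\frac{\omega}{6},\qquad v_1\leq9.5\,\frac{f_0(\mathcal E)}{f_1(\mathcal E)}\quad\text{if }f_1(\mathcal E)\geq\frac{7}{27}.
\]
For a binary alert with firing probabilities $10^{-4}$ and $0.3$, one step of delay thus reduces the loss by a factor above $35$. The factor diverges as the false alert probability tends to $0$.

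\textbf{The value of the sensor.} The insider limit in Theorem~\ref{thm:step}.C does not involve $f_0$ or $f_1$. For large $R$, an IPS that leaks in real time is therefore, to first order, no better than no IPS.

\section{Related Work}
\subsection{Attacker Information in Games}
The game $\Gamma_0$ is due to Hammar and Stadler \cite{hs22,hs23}, who study threshold best responses and approximate equilibria through self-play. We do not use their structural results. Hor\'ak et al.\ \cite{horak} give algorithms for general games with one fully informed player, a class that does not contain $\Gamma_k$ for $k\geq1$.

The work closest to our question is by Galinkin et al.\ \cite{gal22,gal24}. In related games with noisy alerts, they observe that a fully informed attacker ends the game just below the defender's threshold, and they compare knowledge assumptions through simulation and reinforcement learning. In contrast, we prove matching bounds over all strategies, treat every delay, and give one strategy that serves for all delays.

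Two ideas that we use come from economics. Rare but large penalties deter \cite{becker}, and delaying or withholding signals can make incentives cheaper in repeated games \cite{amp,sw}.

\subsection{Change Detection and Hypothesis Testing}
CUSUM is optimal under Lorden's criterion \cite{lorden,mou86}, and Ritov \cite{ritov} derives this from a game in which the change time depends on past observations. The adversary there cannot end the change. Other adversarial models let it control the size of the change \cite{salami,ramtin}. Tests on the latest observation, as in Theorem~\ref{thm:step}, are Shewhart tests, which are optimal for immediate detection \cite{mou14}.

Eq.~\ref{eq:Tinf} is a form of the strong converse exponent for fixed-sample testing \cite{hk,csiszar}, and the change of measure in our lower bound follows Lai \cite{lai}. What we add is that this exponent determines the value of the game against an outsider, that the option to abort reduces it to $I$ against an insider, and that Eq.~\ref{eq:Tk} holds in between. We know of no earlier counterpart of Theorem~\ref{thm:price}.

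\section{Conclusion and Future Work}
When the attacker can abort, the confidentiality of alerts affects the defender's loss at first order. Two numbers, $M$ and $m/I$, determine how large the effect can be. A delay of one step removes the first, and no fixed delay removes the second. At high stakes, \textsc{Q-Cusum} obtains the benefit of whatever delay there is without knowing it.

We have not optimized the constant in Theorem~\ref{thm:price}, and its correct dependence on $L$ remains open. Dependent alerts and noisy leaks are further directions.

\appendices
\section{Preliminary Lemmas}\label{app:prelim}
Put $r=R/L$. Let $\hat v_k(c')$ be the value of the \textit{single-stop game} with delay $k$, false alarm cost $c'$, reward $r$, and prevention probability $\phi_L$.

\begin{lemma}\label{lem:reduce}
$\hat v_k(c/L)\leq v_k\leq\hat v_k(cH_L)$. Moreover, a single-stop strategy for the cost $cH_L$ keeps its guarantee in $\Gamma_k$ if it is extended by stopping at every step after its first stop.
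\end{lemma}
\begin{proof}
After the defender's first stop, the attacker can stay out or abort, so that all later losses are nonnegative. This gives the lower bound. Under the extended strategy, a first stop in state $0$ and all later steps cost at most $cH_L$ together. After a first stop in state $1$, all losses are nonpositive.
\end{proof}

In the single-stop game, a defender strategy is a sequence $p_t=p_t(o_1,\dots,o_t)\in[0,1]$. The stopping time is $\sigma=\min\{t:U_t\leq p_t\}$, where the $U_t$ are independent and uniform on $(0,1)$. A pure attack consists of a start time $\nu\geq1$ and a planned number $\tau\geq0$ of intrusion steps, both possibly infinite. The events $\{\nu=t\}$ and $\{\nu<t\leq\nu+\tau\}$ are determined by $o_1,\dots,o_{t-k}$. We let the observations go on after the game ends, with law $f_0$ for $t\leq\nu$ and $f_1$ for $t>\nu$. Averaging over prevention gives
\begin{align}
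J&=c'\,\E[\gamma^{\sigma-1};\sigma\leq\nu]+\E[\gamma^\nu Y;\sigma>\nu],\label{eq:J}\\
Y&=\sum_{n=1}^{\tau}q^{n-1}\big(\one\{\sigma>\nu+n\}-r\one\{\sigma=\nu+n\}\big).\nonumber
\end{align}
The first term of Eq.~\ref{eq:J}, the \textit{false alarm term}, is at most
\begin{equation}\label{eq:FA}
c'\sum_{t\geq1}\gamma^{t-1}\E_0p_t.
\end{equation}
Given the observations up to $t=\nu+n$ and $U_1,\dots,U_{t-1}$, the $n$th term of $Y$ has expectation
\begin{equation}\label{eq:flow}
q^{n-1}\one\{\tau\geq n,\ \sigma\geq t\}\big(1-(1+r)p_t\big).
\end{equation}
For an attack, we write $Z_n=X(o_{\nu+1})+\dots+X(o_{\nu+n})$. Note that $W_{\nu+n}\geq Z_n-Z_{n'}$ for $0\leq n'\leq n$.

\begin{lemma}\label{lem:cusum}
For all real $y$, $\PP_0[W_t\geq y]\leq e^{-y}$. For $y\geq0$,
\[
\sum_{n\geq0}\PP_1[Z_n<y]\leq(1+y+m)/I.
\]
\end{lemma}
\begin{proof}
Under $\PP_0$, $W_t$ has the law of $\max_{n\leq t}Z_n$, and $e^{Z_n}$ is a martingale. The maximal inequality gives the first claim.

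Let $\psi(u)=u$ for $u\leq1$ and $\psi(u)=1+\log u$ for $u\geq1$. Under $\PP_1$, $e^{-Z_n}$ is a martingale. As $\psi$ is concave, $\psi(e^{y+m-Z_n})$ is a nonnegative supermartingale, which starts at $1+y+m$. On $\{Z_n<y\}$, its next increment equals $Z_n-Z_{n+1}$ and has mean $-I$. Summing over $n$ gives the second claim.
\end{proof}

The next lemma is the source of our lower bounds. For a single-stop strategy, define
\begin{align*}
S_\nu&=\PP_0[\sigma>\nu],& s_\nu(o)&=\PP_0[\sigma=\nu+1\mid o_{\nu+1}=o],\\
\bar S&=\sum_{\nu\geq1}\delta\gamma^{2\nu-1}S_\nu,& \bar s(o)&=\sum_{\nu\geq1}\delta\gamma^{2\nu-1}s_\nu(o),
\end{align*}
and $F=\E_0\gamma^{\sigma-1}$. Let $\E^\nu$ denote expectation under the deterministic start time $\nu$.

\begin{lemma}\label{lem:lower}
Suppose that the strategy loses at most $u$ against every attack with delay $k$, for the cost $c'=c/L$.
\begin{enumerate}[(i)]
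\item $F\leq uL/c$, $\ \bar S\geq\gamma(1-F)/(1+\gamma)$, and $\E_0\bar s\leq\delta F$.
\item If $\tau\leq d$ is admissible for delay $k$ and depends only on the observations after the start, then for every $\nu$,
\[
u\geq\gamma^\nu S_\nu\E_1g(\tau)-(d+r)\E^\nu[\gamma^{\sigma-1};\nu<\sigma\leq\nu+\tau].
\]
\item Let $a:\mathcal O\to[0,1]$, with $a$ constant if $k\geq1$. Then
\begin{align*}
u&\geq\gamma^\nu\,\E_1\big[a\,(S_\nu-(1+r)s_\nu)\big],\\
u&\geq\E_1\big[a\,(\bar S-(1+r)\bar s)\big].
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The attack $\nu=\infty$ gives $c'F\leq u$. Summing the geometric series gives $\bar S=\frac{\gamma}{1+\gamma}(1-\E_0\gamma^{2(\sigma-1)})$. The last bound follows from $\gamma^{2\nu-1}\leq\gamma^\nu$.

(ii) If $\sigma>\nu+\tau$, then $Y=g(\tau)$. If $\sigma=\nu+n$ with $1\leq n\leq\tau$, then $Y\geq g(\tau)-q^{n-1}(d+r)$ and $\gamma^\nu q^{n-1}\leq\gamma^{\sigma-1}$. Insert this into Eq.~\ref{eq:J}, drop the false alarm term, and use that $\tau$ is independent of $\{\sigma>\nu\}$.

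(iii) Start at $\nu$, and take $\tau=1$ with probability $a(o_{\nu+1})$ and $\tau=0$ otherwise. This gives the first bound. Averaging with the weights $\delta\gamma^{\nu-1}$ gives the second.
\end{proof}

Parts (i) and (iii), with $a=1$, give $u\geq\gamma(1-F)/2-(1+r)M\delta F$ with $F\leq uL/c$. This fails for small $u$, so $v_\infty>0$.

\section{Proof of Theorem~\ref{thm:value}}\label{app:value}
In this appendix, constants depend only on $f_0$, $f_1$, and $L$. We use that $\varepsilon\geq(\log\lambda)/\sqrt2$, and that $g$ is nondecreasing and concave with $g(t+s)\leq g(t)+s+1$. We write $T_k(h,\beta)$ for Eqs.~\ref{eq:Tinf}--\ref{eq:Tk} with arbitrary $h,\beta\geq0$.

\begin{lemma}\label{lem:x}
The following holds for $h,\beta\geq0$.
\begin{enumerate}[(i)]
\item $x(0,\beta)=0$, the slopes of $x(\cdot,\beta)$ lie in $[I,m]$, and $x(t,\beta)-tI\leq C\sqrt{t\beta}$.
\item For integers $n\geq0$,
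\begin{align*}
\PP_1[Z_n>x(n,\beta)]&\leq e^{-\beta},\\
\PP_1[Z_n\geq x(n,\beta)-C]&\geq e^{-\beta}(n+1)^{-C}.
\end{align*}
\item Let $j=\lfloor\min\{k,T_\infty\}\rfloor$ and $y=h-x(j,\beta)$. Then $j\leq T_k\leq h/I$, $y\geq0$, and $T_k\leq j+y/I\leq T_k+m/I$. If $j<k$, then $y\leq m$.
\item Under the assumptions of Theorem~\ref{thm:value}, changing $h$ and $\beta$ by $O(\log\lambda)$ within $[0,\infty)$ changes $T_k$ by $O(\varepsilon)$. The same holds for $x(t,\beta)$ with $t=O(\lambda)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Use Eq.~\ref{eq:x}, the bounds $I\leq D_\alpha\leq m$, and $D_\alpha\leq I+C(\alpha-1)$, which is Hoeffding's lemma.

(ii) The first inequality is Chernoff's bound. For $t>0$, Lagrange duality and the Gibbs variational formula give
\begin{equation}\label{eq:dual}
x(t,\beta)=\max\{t\,\E_QX:\ t\,D(Q\|f_1)\leq\beta\},
\end{equation}
where $Q$ ranges over the distributions on $\mathcal O$ and $D$ is the Kullback--Leibler divergence. For $t=n\geq1$, round a maximizer to an empirical distribution $Q'$ of $n$ samples, changing each entry by at most $1/n$. This changes $n\E_QX$ by $O(1)$ and $nD(Q\|f_1)$ by $O(\log(n+1))$. The empirical distribution equals $Q'$ with probability at least $(n+1)^{-|\mathcal O|}e^{-nD(Q'\|f_1)}$ \cite[Thm.~11.1.4]{ct}. The case $n=0$ is trivial.

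(iii) By Eqs.~\ref{eq:x}--\ref{eq:Tinf}, $T_\infty$ is the solution of $x(t,\beta)=h$. By (i), the function $t+(h-x(t,\beta))^+/I$ is nonincreasing up to $T_\infty$ and equals $t$ afterwards. Hence
\begin{equation}\label{eq:min}
T_k=\min_{0\leq t\leq k}\big\{t+(h-x(t,\beta))^+/I\big\},
\end{equation}
with the minimum attained at $t=\min\{k,T_\infty\}$. The claims follow from this and the slope bounds.

(iv) Let $\Delta=O(\log\lambda)$, with $\Delta\geq\log\lambda$, bound the changes. The function $x(t,\cdot)-tI$ is concave, nondecreasing, and zero at $0$. Its variation over $[(\beta-\Delta)^+,\beta+\Delta]$ is therefore at most
\[
\frac{2\Delta}{\beta+\Delta}\,C\sqrt{t(\beta+\Delta)}=O(\varepsilon).
\]
The claim for $T_k$ follows from Eq.~\ref{eq:min}, whose minimizers are $O(\lambda)$.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $p_t$ be as in Algorithm~\ref{alg}, and let $0\leq i\leq\min\{k,N\}$ be an integer. For every attack with delay $k$, conditionally on $\nu$, $o_1,\dots,o_\nu$, and $\sigma>\nu$,
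\[
\E Y\leq g\Big(i+\frac{(\bar h-z_i)^++m}{I}\Big).
\]
\end{lemma}
\begin{proof}
Let $\zeta=\min\{n\geq0:Z_n\geq\bar h-z_i\}$ and $n^*=\zeta+i$. Then $n^*\geq1$, since $\bar h>z_0$. Let $\mathcal F$ be generated by the observations up to time $\nu+\zeta$, and let
\[
A=\{\tau\geq n^*\},\qquad B=\{\sigma\leq\nu+n^*\}.
\]
Since $i\leq k$, we have $A\in\mathcal F$. Since $W_{\nu+\zeta}\geq Z_\zeta\geq\bar h-z_i$, we have $p_{\nu+n^*}\geq\chi_i(Z_{n^*}-Z_\zeta)$. The strong Markov property gives $\PP[B\mid\mathcal F]\geq\eta$.

The terms of $Y$ with $n\leq n^*$ sum to at most $g(n^*)-rq^{n^*}\one_{A\cap B}$. The terms with $n>n^*$ vanish outside $A\setminus B$. If $W_t\geq\bar h$, then $p_t\geq\eta\geq1/(1+r)$, because $G\geq1$. For $n>n^*$, Eq.~\ref{eq:flow} is thus at most $q^{n^*}\one_{A\setminus B}\one\{Z_n-Z_{n^*}<\bar h\}$. By Lemma~\ref{lem:cusum}, these terms contribute at most $\E[q^{n^*}G\one_{A\setminus B}]$. Hence
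\[
\E Y\leq\E g(n^*)+\E\big[q^{n^*}\one_A\big(G-(G+r)\one_B\big)\big].
\]
Conditioning on $\mathcal F$ shows that the last term is nonpositive, as $(G+r)\eta=G$. Wald's identity gives $I\,\E\zeta\leq(\bar h-z_i)^++m$, and Jensen's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:abort}
Let $q>1/2$, $0\leq h'\leq\lambda$, and $\beta'\geq0$. There are a positive integer $d=O(\lambda)$ and a rule $\tau\leq d$ as in Lemma~\ref{lem:lower}(ii) such that
\begin{align*}
&\PP_1[n\leq\tau,\ Z_n>h']\leq e^{-\beta'}\quad\text{for all }n\geq1,\\
&\E_1g(\tau)\geq g(T_k(h',\beta'))-O(1).
\end{align*}
\end{lemma}
\begin{proof}
Take $j$ and $y$ from Lemma~\ref{lem:x}(iii), applied to $(h',\beta')$. For $n\leq j$ we have $x(n,\beta')\leq h'$, so the first claim follows from Lemma~\ref{lem:x}(ii). If $j<k$, then $y\leq m$, and the constant $\tau=j$ has both properties.

Let now $j=k$. Define
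\[
\zeta=\min\{n:Z_n>y\},\quad\xi=\zeta+k,\quad\mu=\E_1\xi\geq1,
\]
and take $d=\lceil2\mu\rceil$ and $\tau=\min\{\xi-1,d\}$. For $1\leq n\leq d$, the event $\{\tau\geq n\}$ equals $\{\zeta>n-k\}$, so $\tau$ is admissible. If $k<n\leq\tau$ and $Z_n>h'$, then $Z_n-Z_{n-k}>h'-y=x(k,\beta')$. This has probability at most $e^{-\beta'}$.

Since $y<Z_\zeta\leq y+m$, Wald's identity gives $k+y/I\leq\mu\leq k+(y+m)/I$. Thus $d=O(\lambda)$ and $\mu\geq T_k(h',\beta')$. Wald's second identity gives
\[
I^2\operatorname{Var}\xi\leq\E_1(I\zeta-y)^2\leq2\operatorname{Var}(X)\,\E_1\zeta+2m^2=O(\mu).
\]
For $q>1/2$ we have $0\leq g'\leq2$ and $|g''(t)|\leq1/t$. The remainder in the first-order Taylor formula for $g(\xi)$ at $\mu$ is therefore at most $\xi\log(\xi/\mu)-\xi+\mu\leq(\xi-\mu)^2/\mu$ in absolute value. Also, $\xi-\tau\leq1+(\xi-2\mu)^+\leq1+(\xi-\mu)^2/\mu$. Hence
\[
\E_1g(\tau)\geq g(\mu)-2-3\operatorname{Var}(\xi)/\mu=g(\mu)-O(1).\qedhere
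\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
We show that \textsc{Q-Cusum} loses at most $g(T_k)+O(\varepsilon)$ and that $v_k\geq g(T_k)-O(\varepsilon)$. Both parts follow.

\textit{Upper bound.} By Lemma~\ref{lem:reduce}, it suffices to consider the single-stop game with cost $cH_L$. We have $\E_0\chi_i(Z_i)=\E_1[\chi_i(Z_i)e^{-Z_i}]\leq\eta e^{-z_i}$. As $W_{t-i}$ is independent of the last $i$ observations, Lemma~\ref{lem:cusum} gives $\E_0p_t\leq(N+1)\eta e^{-\bar h}$. Moreover, $\eta\leq GLe^{-\beta}$. By Eq.~\ref{eq:FA}, the false alarm term is at most
\[
H_Le^{\lambda}(N+1)GLe^{-\beta-\bar h}=\kappa(N+1)G\lambda^{-2}=O(1).
\]

It remains to bound $\E Y$. Take $j\leq N$ from Lemma~\ref{lem:x}(iii). Choose $\Delta=O(\log\lambda)$ with $e^\Delta\geq GL(N+1)^C$, where $C$ is the constant in Lemma~\ref{lem:x}(ii).

If $\beta\geq\Delta$, that lemma gives $\PP_1[Z_j\geq x(j,\beta-\Delta)-C]\geq\eta$. So $z_j\geq x(j,\beta)-O(\varepsilon)$ by Lemma~\ref{lem:x}(iv). Lemma~\ref{lem:upper} with $i=j$ and Lemma~\ref{lem:x}(iii) yield $\E Y\leq g(T_k)+O(\varepsilon)$.

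If $\beta<\Delta$, then Lemma~\ref{lem:x}(i) gives $h/I-T_k=O(\sqrt{\lambda\beta})=O(\varepsilon)$. Lemma~\ref{lem:upper} with $i=0$ yields the same bound.

\textit{Lower bound.} We may assume $q>1/2$ and $h\geq4\log\lambda$, since otherwise $g(T_k)=O(\varepsilon)$. Take $\tau$ and $d$ from Lemma~\ref{lem:abort} with
\[
h'=h-4\log\lambda,\qquad\beta'=\beta+2\log\lambda.
\]
Consider a single-stop strategy that guarantees $u$ for the cost $c/L$. We may assume $u\leq g(T_k)=O(\lambda)$, so that $F=O(\lambda/c)=O(1/\lambda)$.

Up to time $\nu+n$, the likelihood ratio of the start time $\nu$ against $\PP_0$ is $e^{Z_n}$. Splitting according to whether $Z_n>h'$, we get
\begin{multline*}
\E^\nu[\gamma^{\sigma-1};\sigma=\nu+n,\ n\leq\tau]\\
\leq e^{-\beta'}+e^{h'}\E_0[\gamma^{\sigma-1};\sigma=\nu+n].
\end{multline*}
We average Lemma~\ref{lem:lower}(ii) over $\nu=1,\dots,\lceil1/(\delta\lambda)\rceil$. For these $\nu$, we have $\gamma^\nu S_\nu\geq\gamma^\nu-F\geq1-O(1/\lambda)$. Using $\E_1g(\tau)\leq d$ and $d+r\leq de^\beta$, we obtain
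\[
u\geq\E_1g(\tau)-O(1)-d^2e^\beta\big(e^{-\beta'}+e^{h'}\delta\lambda F\big).
\]
Here $e^{\beta-\beta'}=\lambda^{-2}$ and $e^{\beta+h'}\delta\lambda F=cF\lambda^{-3}=O(\lambda^{-2})$. Therefore $u\geq g(T_k(h',\beta'))-O(1)\geq g(T_k)-O(\varepsilon)$. Lemma~\ref{lem:reduce} transfers this bound to $v_k$.
\end{proof}

\section{Proof of Theorem~\ref{thm:price}}\label{app:price}
\begin{proof}[Proof of the lower bounds]
Theorem~\ref{thm:step}.C, whose proof does not use Theorem~\ref{thm:price}, gives $\Lambda_0\geq M$. Now fix $k<\infty$. Let $\lambda\to\infty$ with $c=1/\delta=e^{\lambda/2}$ and $\phi_L=\delta$. Keep $\beta/\lambda<1$ fixed and close enough to $1$ that Eq.~\ref{eq:cond} holds. Then $g(t)=t+o(1)$ for $t=O(\lambda)$. Theorem~\ref{thm:value} and Eq.~\ref{eq:linear} give $v_k\sim h/I$ and $v_\infty\sim h/m$. Hence $\Lambda_k\geq m/I$.
\end{proof}

\begin{proof}[Proof of the upper bounds]
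Let $u>v_\infty$. By Lemma~\ref{lem:reduce}, some single-stop strategy guarantees $u$ against the outsider for the cost $c'=c/L$. From this fact we construct single-stop strategies for the cost $\kappa c'=cH_L$ against better informed attackers. Their guarantees bound $v_0$ and $v_1$, again by Lemma~\ref{lem:reduce}. Put $w=u/\gamma$ and $K=c'/\delta$.

If $w\geq c'/2$, stopping at $t=2$ gives $v_0\leq\gamma\kappa c'\leq2\kappa u$. If $1/(1-q)\leq16w$, never stopping gives $v_0\leq16u$. Assume that neither holds. Then $F\leq1/2$ and $\bar S\geq\gamma/4$ by Lemma~\ref{lem:lower}(i). Let $d=\lceil16w\rceil$. Since $(d-1)(1-q)\leq1$,
\[
g(d)\geq d-(1-q)d(d-1)/2\geq d/2.
\]

We apply Lemma~\ref{lem:lower}(ii) with $\tau=d$ and average with the weights $\delta\gamma^{\nu-1}\leq\delta$. The likelihood ratio of $d$ observations is at most $M^d$, and $\nu<\sigma\leq\nu+d$ holds for at most $d$ values of $\nu$. Thus
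\[
\gamma w\geq\gamma d/8-\delta(d+r)dM^dF.
\]
With $w\leq d/16$ and $\delta F\leq\gamma w/K$, this gives
\begin{equation}\label{eq:key}
K\leq16\,w\,(d+r)M^d.
\end{equation}

For $y\geq0$, consider the strategy with $p_1=0$ and $p_t=\one\{W_t\geq y\}/(d+r)$ for $t\geq2$. By Eq.~\ref{eq:FA}, Lemma~\ref{lem:cusum}, and Eq.~\ref{eq:key}, its false alarm term is at most $16\kappa uM^de^{-y}$. Further,
\[
1-(1+r)p_t=\one\{W_t<y\}+(d-1)p_t.
\]
The defender stops at most once, so Eq.~\ref{eq:flow} and Lemma~\ref{lem:cusum} give $\E Y\leq(1+y+m)/I+d-1$ against the insider. For $y=0$, the first summand is absent. The choices $y=0$ and $y=dm$ yield
\begin{align}
v_0&\leq16\kappa uM^d+\gamma(d-1),\label{eq:blind}\\
v_0&\leq32\kappa u+\gamma\big(1+(d+1)m\big)/I,\label{eq:thr}
\end{align}
where we used $\gamma(d-1)\leq16u$. We distinguish three cases.

\textit{Case 1: $dm\leq1$.} Eq.~\ref{eq:blind} gives $v_0\leq16(e+1)\kappa u\leq60\kappa u$.

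\textit{Case 2: $dm>1$ and $d\geq2$.} Here $1+(d+1)m\leq(2d+1)m\leq5(d-1)m\leq80wm$. Eq.~\ref{eq:thr} gives $v_0\leq112\kappa u\,m/I$.

\textit{Case 3: $d=1$ and $m>1$.} Eq.~\ref{eq:blind} gives $v_0\leq16\kappa uM$. To bound $v_1$, let $\chi=\bar s/\bar S$, which takes values in $[0,1]$. Lemma~\ref{lem:lower}(i) and (iii) give
\[
\E_0\chi\leq4w/K,\qquad1-(1+r)\E_1\chi\leq4w.
\]
Let $p_1=0$. For $t\geq2$, let $p_t=1/(1+r)$ if $W_{t-1}\geq m$, and $p_t=\chi(o_t)$ otherwise. By Lemma~\ref{lem:cusum} and Eq.~\ref{eq:key}, the false alarm term is at most
\[
\gamma\kappa K\Big(\frac{4w}{K}+\frac{1}{(1+r)M}\Big)\leq20\kappa u.
\]
For delay $1$, the indicator in Eq.~\ref{eq:flow} does not depend on $o_t$. After averaging over $o_t$, Eq.~\ref{eq:flow} is at most $4w\one\{Z_{n-1}<m\}$. So $\E Y\leq4w(1+2m)/I\leq12wm/I$, and $v_1\leq32\kappa u\,m/I$.

In all cases, $v_0\leq112\kappa u\max\{M,m/I\}$ and $v_1\leq112\kappa u\,m/I$. Let $u\downarrow v_\infty$, and recall that $v_k\leq v_1$ for $k\geq1$.
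\end{proof}

\section{Proof of Theorem~\ref{thm:step}}\label{app:step}
\begin{proof}
(A) Let the defender continue at $t=1$. At $t\geq2$, with $l$ stops left, let it stop with probability
\[
\frac{l}{l+R}\cdot\frac{\one\{o_t\in\mathcal E\}}{f_1(\mathcal E)}\leq1.
\]
In $\Gamma_1$, the attacker's action is independent of $o_t$ given the past and the state. If it continues in state $1$, it meets a stop with probability $l/(l+R)$, so the expected loss of the step is $0$. In state $0$, the expected loss is at most $cf_0(\mathcal E)/((1+R)f_1(\mathcal E))$. Summing the discounted losses over $t\geq2$ proves (A).

(B) Apply Lemma~\ref{lem:lower}(iii) with $k=0$ and $a=\min\{1,f_0/f_1\}$. Together with part (i), it gives
\[
u\geq\omega\bar S-(1+r)\E_0\bar s\geq\omega'-\big(\omega'+\delta(1+r)\big)uL/c.
\]
Solve for $u$ and apply Lemma~\ref{lem:reduce}.

(C) For $\mathcal E=\mathcal O$, the strategy in (A) ignores the observations, so its bound also holds in $\Gamma_0$. For $k\geq1$ and large $R$, take $\mathcal E=\{o^*\}$, where $o^*$ maximizes $X$. This proves the upper bounds on the limits.

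For the lower bounds, take single-stop strategies that guarantee $u=v_k+R^{-2}$ for the cost $c/L$. Then $u\to0$, so $F\to0$ and $S_\nu\to1$ for each $\nu$. We use the first bound in Lemma~\ref{lem:lower}(iii). For $k=0$, choose $a$ to be a small positive multiple of $f_0/f_1$. This gives
\[
\liminf_{R\to\infty}\ r\,\PP_0[\sigma=\nu+1]\geq1.
\]
For $k\geq1$, choose $a=1$ and use $f_1\leq Mf_0$. This gives the same bound with $1/M$ on the right. Finally,
\[
Ru\geq crF\geq c\sum_{\nu\geq1}\gamma^\nu\,r\,\PP_0[\sigma=\nu+1],
\]
and Fatou's lemma completes the proof.
\end{proof}

\end{document}
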